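\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\TC}{TC}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\rhoV}{\rho_{\mathrm V}}
\newcommand{\rhoX}{\rho_{\mathrm X}}

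\title{Lowest-score selection beyond the square-root threshold:\\
Optimal budgets and round counts for mixing score fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Li's model of confidence-guided unmasking, the $K$ lowest-scoring of $N$
positions are selected and charged their Gaussian total correlation. For
chi-square autoregressive scores, the cost stops being negligible at
$K\asymp\sqrt N$. We determine how far this threshold can be raised by scores
that have the same marginal law and are no more dependent, as measured by
maximal correlation. The optimal budget is of exact order
$N^{(1+\kappa)/(2+\kappa)}$, where $\kappa$ is the ratio of the score
correlation length to the token correlation length. A Markov chain attains
this exponent, whereas no reversible Markov chain passes the square root. We
then reveal the whole sequence in $T$ rounds using score thresholds. Up to
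logarithmic factors, the least expected cost is $N/T$ for reversible Markov
scores, $N/T^{1+\kappa}$ for Markov scores, and $N/T^{1+2\kappa}$ in general.
The last rate comes from a three-site interaction that places an earlier
position between two positions with similar scores.
\end{abstract}

\section{Introduction}

We study the selection model of \citet{li2026} with the law of the scores left
free. A stationary field $(V_i)$ ranks the positions in $[N]=\{1,\dots,N\}$,
and $S_{N,K}$ is the set of the $K$ lowest-ranked ones. The tokens $(X_i)$ form
a Gaussian chain with correlations $\rhoX^{|i-j|}$, where $0<|\rhoX|<1$.
Sampling the tokens of $S$ independently costs
\[
 \TC(S)=D_{\mathrm{KL}}\Bigl(\mathcal L(X_S)\,\Big\|\,
 \bigotimes_{i\in S}\mathcal L(X_i)\Bigr).
\]
Li takes $V_i=\|Y_i\|^2$, where $(Y_i)$ is a standard $\mathbb R^m$-valued
Gaussian AR(1) chain with parameter $0<|\rhoV|<1$. For this field the cost
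vanishes when $K=\lfloor N^\alpha\rfloor$ with $\alpha<1/2$, and does not vanish
when $K\sim\lambda\sqrt N$. Neither correlation parameter enters the exponent.
This raises the following question.

\begin{quote}
Among all score fields that are no more dependent than Li's, how many positions
can be selected in one step at negligible cost, and how few steps suffice to
reveal the whole sequence?
\end{quote}

The motivation is parallel decoding in masked diffusion, whose factorization
error is a sum of conditional total correlations
\citep{benhamu2025,lavenant2025}. Two extreme kinds of order are well
understood. Uniformly random orders, which correspond to independent scores,
were analyzed by \citet{lavenant2025} and \citet{chen2025}. On Markov data their
$T$-round error is of order $N/T$, and \citet{baule2026} computes it exactly.
Orders that are coordinated across the whole sequence, such as dilation and
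bisection, are much faster \citep{luxembourg2025,bansal2026}. On binary mixing
chains, \citet{wen2026} show that the best deterministic rule uses
$\log_2\log_2N+O(1)$ rounds, while recomputed confidence with leftmost
tie-breaking needs linearly many. We find the optimal rates between these
extremes, where the order may be coordinated only over a fixed correlation
length.

We measure score dependence by the maximal-correlation, or $\rho$-mixing,
coefficients \citep{bradley2005}
\[
 \varrho(h)=\sup\bigl\{|\Corr(F,G)|:\
 F\in L^2(\sigma(V_i:i\le0)),\ G\in L^2(\sigma(V_i:i\ge h))\bigr\}.
\]
Put
\begin{equation}\label{eq:parameters}
 r=\rhoV^2,\qquad s=\rhoX^2,\qquad
 \kappa=\frac{\log s}{\log r}>0,\qquad
 \alpha_*=\frac{1+\kappa}{2+\kappa}>\frac12 .
\end{equation}
Li's field has $\varrho(h)=r^h$. Call a strictly stationary real field
$(V_i)_{i\in\mathbb Z}$ \emph{admissible} if its marginal law is continuous and
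\begin{equation}\label{eq:admissible}
 \varrho(h)\le r^h\qquad\text{for all }h\ge1.
\end{equation}
Let $\cC_2$ be the class of admissible fields, $\cC_1$ the Markov chains among
them, and $\cC_0$ the reversible Markov chains among them. Li's field and
independent scores belong to $\cC_0$. Only ranks matter, so every example below
can be recalibrated to have Li's $\chi^2_m$ marginal.

\begin{table}[ht]
\centering
\caption{The best scales at vanishing cost, up to logarithmic factors.}
\medskip
\begin{tabular}{@{}llcc@{}}
\toprule
Class & Scores & One-step budget & Threshold rounds\\
\midrule
$\cC_0$ & reversible Markov & $N^{1/2}$ & $N$\\
$\cC_1$ & Markov & $N^{(1+\kappa)/(2+\kappa)}$ & $N^{1/(1+\kappa)}$\\
$\cC_2$ & all admissible & $N^{(1+\kappa)/(2+\kappa)}$ & $N^{1/(1+2\kappa)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[First main result, readable form]\label{thm:first-readable}
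\leavevmode
\begin{enumerate}
\item For every admissible field, if $\liminf K_N/N^{\alpha_*}>0$, then
$\TC(S_{N,K_N})$ exceeds a positive constant with probability tending to one.
\item There is an admissible field for which $\TC(S_{N,K_N})\to0$ in probability
whenever $K_N=o(N^{\alpha_*})$. There is an admissible Markov chain for which
this holds whenever $K_N\le N^\alpha$ with $\alpha<\alpha_*$.
\item For every admissible reversible Markov chain, $\TC(S_{N,K_N})\to\infty$ in
probability whenever $K_N/\sqrt N\to\infty$.
\end{enumerate}
\end{theorem}

For the second result, keep the scores fixed and cut the real line into $T$
deterministic intervals, listed from left to right. Round $t$ reveals the
positions whose scores lie in the $t$-th interval. It is charged their total
correlation given the tokens revealed earlier. We call this a \emph{threshold
schedule}.

\begin{theorem}[Second main result, readable form]\label{thm:second-readable}
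Let $\nu\in\{0,1,2\}$, let $N$ be large, and let $2\le T\le N$. The infimum of
the expected total cost over fields in $\cC_\nu$ and $T$-round threshold
schedules is
\[
 N\,T^{-(1+\nu\kappa)},
\]
up to constants and powers of $\log T$. Thus $N^{1/(1+\nu\kappa)+o(1)}$ rounds
are necessary and sufficient for vanishing expected cost. For $\nu=2$, a single
field attains the rate for all $N$ and $T$.
\end{theorem}

Li's simulations use $\rhoV=\rhoX$. At these parameters the budget rises from
$N^{1/2}$ to $N^{2/3}$, and the three round exponents are $1$, $1/2$ and $1/3$.

\paragraph{Contributions.}
\begin{enumerate}
\item We find the exact order of the best one-step budget under
\eqref{eq:admissible}, and identify reversibility as the reason why Li's Markov
field stops at $\sqrt N$.
\item We prove lower bounds for complete schedules in all three classes. We
also determine the round exponents when the cut points may depend on the
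realized scores.
\item We give matching examples. The main construction shows that non-Markov
scores double the gain in the $T$-round error exponent, although they do not
improve the one-step exponent.
\end{enumerate}

Section~\ref{sec:model} sets up the model and quantifies the first result.
Section~\ref{sec:interpretation} explains the exponents, and
Section~\ref{sec:separation} states the separation theorem behind the one-step
examples. Section~\ref{sec:rounds} treats complete schedules. We close with a
discussion of related constructions and limitations. The technical proofs are
in three appendices.

\section{Admissible score fields and the first main theorem}\label{sec:model}

Throughout, $c$, $C$ and $N_0$ are positive constants that depend only on $r$
and $s$ and may change from line to line. Note that $s=r^\kappa$. Let $U_i$ be
the image of $V_i$ under its distribution function, so that $U_i$ is uniform on
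$[0,1]$, and put
\[
 L_N(q)=\{i\in[N]:U_i\le q\}.
\]
Ties in $S_{N,K}$ may be broken arbitrarily. Li gives the tokens conditional
variances $V_i$. Total correlation is unchanged by rescaling coordinates, so we
take $(X_i)$ to have unit variances and to be independent of the scores.

\subsection{Maximal correlation}

For a stationary Markov chain with transition operator $P$, the coefficient
$\varrho(h)$ is the norm of $P^h$ on centered square-integrable functions. In
that case \eqref{eq:admissible} is equivalent to $\varrho(1)\le r$.

\begin{proposition}[The chi-square field]
Li's field belongs to $\cC_0$ and has $\varrho(h)=r^h$.
\end{proposition}

\begin{proof}
The chain $(Y_i)$ is reversible and its kernel commutes with orthogonal maps.
Hence $(\|Y_i\|^2)$ is a reversible Markov chain. By Mehler's formula, the kernel
of $(Y_i)$ multiplies Hermite polynomials of degree $d$ by $\rhoV^d$. A centered
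function of $\|Y_i\|^2$ involves only the degrees $2,4,\dots$, so
$\varrho(h)\le r^h$. Equality follows from $\Corr(V_0,V_h)=r^h$.
\end{proof}

\begin{lemma}[Counting local events]\label{lem:count}
Let the field be admissible, and let $E$ be an event of probability $p>0$
determined by $V_0,\dots,V_w$. The number of occurrences of $E$ among $n$
consecutive shifts lies in $[np/2,2np]$ with probability at least
$1-C(w+1)/(np)$.
\end{lemma}

\begin{proof}
Two shifts at distance $d$ have covariance at most $p$, and at most $pr^{d-w}$
if $d>w$. The variance of the count is thus at most $C(w+1)np$. Apply
Chebyshev's inequality.
\end{proof}

\subsection{Total correlation and exposed pairs}

A \emph{schedule} is a map $\tau:[N]\to[T]$ giving the round of each position.
Its cost $\TC(\tau)$ is the sum over $t$ of the total correlation of
$(X_i)_{\tau_i=t}$ given $(X_i)_{\tau_i<t}$. By the chain rule, this is the KL
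divergence from the token law to the output of the sampler that follows $\tau$
and uses exact conditional marginals in each round.

\begin{definition}[Exposed pairs]
A pair $i<j$ is \emph{exposed} if $\tau_i=\tau_j$ and $\tau_k>\tau_i$ for all
$i<k<j$.
\end{definition}

The reduction to such pairs is known for discrete chains; see
\citet[Section~II]{baule2026} and \citet[Section~4.1]{wen2026}. We need its
Gaussian form.

\begin{lemma}[Cost of a round]\label{lem:cost}
The cost of a round lies between $c\sum s^{j-i}$ and $C\sum s^{j-i}$, where the
sum is over its exposed pairs. In particular, $\TC(S)$ satisfies these bounds
with the sum over consecutive elements of $S$.
\end{lemma}

\begin{proof}
Given the earlier rounds, the unrevealed stretches are independent Markov
bridges. The total correlation of a Markov sequence is the sum of the mutual
informations of consecutive terms. Here these terms are the exposed pairs. If
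the nearest revealed sites are $a<i<j<b$, possibly infinite, then the squared
conditional correlation of $X_i$ and $X_j$ is
\[
 z=s^{j-i}\,\frac{(1-s^{i-a})(1-s^{b-j})}{(1-s^{j-a})(1-s^{b-i})}
 \in\bigl[(1-s)^2s^{j-i},\,s^{j-i}\bigr].
\]
Their mutual information $-\frac12\log(1-z)$ lies between $z/2$ and
$z/(2-2s)$.
\end{proof}

\begin{theorem}[First main theorem: the optimal one-step cost]\label{thm:first}
Let $N\ge N_0$ and $1\le K\le N$.
\begin{enumerate}
\item[(a)] Every admissible field satisfies
\[
 \bP\bigl(\TC(S_{N,K})\ge cN(K/N)^{2+\kappa}\bigr)\ge1-\frac{CN\log N}{K^2}.
\]
For fields in $\cC_0$, the exponent $2+\kappa$ can be replaced by $2$.
\item[(b)] There is an admissible field, independent of $N$ and $K$, such that
for all $x>0$,
\[
 \bP\bigl(\TC(S_{N,K})>xN(K/N)^{2+\kappa}\bigr)\le\frac Cx+\frac CK .
\]
There is also such a field in $\cC_1$, with $C/x$ replaced by
$C(\log N)^{4+4\kappa}/x$.
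\end{enumerate}
\end{theorem}

Appendix~\ref{app:first} proves this theorem and deduces
Theorem~\ref{thm:first-readable}.

\section{Interpretation of the exponents}\label{sec:interpretation}

This section is informal and is not used in the proofs. Consider a batch of
density $q$. Two sites at distance $h$ both belong to it with probability at
least $q^2-r^hq$. The scores can therefore forbid such pairs only up to about
the distance
\[
 \ell(q)=\frac{\log(1/q)}{\log(1/r)}.
\]
The pairs just beyond this distance cost about $Nq^2s^{\ell(q)}=Nq^{2+\kappa}$,
which gives $\alpha_*$. A reversible chain cannot even forbid distance two:
given $V_1$, the scores $V_0$ and $V_2$ are independent and identically
distributed.

With $T$ batches of density $1/T$, the same count suggests a total cost of
$NT^{-1-\kappa}$. However, a close pair in a later round need not be forbidden.
It costs nothing if its midpoint was revealed earlier. Each endpoint can
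influence the midpoint from distance $\ell(q)$, so pairs can be protected up to
distance $2\ell(q)$. In a Markov chain the two influences multiply, and this
extra range is lost. The main work is to impose the midpoint rule at all scales
while keeping \eqref{eq:admissible}, which applies to arbitrarily rare events.

\section{Auxiliary separation theorem and proof roadmap}\label{sec:separation}

For $\omega\ge1$, say that a field is \emph{$\omega$-separated at level $q$} if
$\bP(U_0\le q,\,U_h\le q)=0$ for every $h\ge1$ with $r^h>\omega q$.

\begin{theorem}[Auxiliary separation theorem]\label{thm:separation}
\leavevmode
\begin{enumerate}
\item[(a)] Some admissible field is $C$-separated at every level $q\in(0,1]$.
\item[(b)] Some admissible Markov chain is $C\log^4(2/q)$-separated at every
level $q\in(0,1]$.
\end{enumerate}
\end{theorem}

For an admissible field that is $\omega$-separated at level $q$,
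\begin{equation}\label{eq:pairs}
 \sum_{h\ge1}s^h\,\bP(U_0\le q,\,U_h\le q)
 \le\sum_{h:\,r^h\le\omega q}s^h(q^2+r^hq)
 \le C\omega^{1+\kappa}q^{2+\kappa}.
\end{equation}
Theorem~\ref{thm:first}(b) follows by comparing $S_{N,K}$ with $L_N(2K/N)$. For
part (a), we count pairs in $L_N(K/(2N))$ at a distance that the scores cannot
forbid. The comparison with threshold sets follows \citet{li2026}.

\section{Optimal round counts and the second main theorem}\label{sec:rounds}

\begin{theorem}[Second main theorem: the optimal $T$-round cost]\label{thm:second}
Let $\nu\in\{0,1,2\}$ and $T\ge2$.
\begin{enumerate}
\item[(a)] If $N\ge\max(N_0,T)$, then every field in $\cC_\nu$ and every
$T$-round threshold schedule satisfy
\begin{equation}\label{eq:round-lower}
 \bE\TC(\tau)\ge cNT^{-(1+\nu\kappa)}(\log T)^{-2-2\nu\kappa}.
\end{equation}
\item[(b)] Some field in $\cC_\nu$ and some $T$-round threshold schedule satisfy,
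for all $N$,
\[
 \bE\TC(\tau)\le CNT^{-(1+\nu\kappa)}(\log T)^{C}.
\]
For $\nu=0$ and $\nu=2$, the field does not depend on $T$.
\end{enumerate}
For $\nu=0$, both logarithmic factors can be omitted.
\end{theorem}

The proof rests on two auxiliary results. For an interval $I\subset[0,1]$ and an
integer $D\ge2$, define
\[
 W_D(I)=\bigl\{U_0,U_D\in I,\text{ and }
 U_k\ge\min(U_0,U_D)\text{ for }0<k<D\bigr\}.
\]
Suppose that all scores in $I$ are assigned to the same round. If $W_D(I)$
occurs after shifting the origin to $i\in[N-D]$, then $i$ is the left end of an
exposed pair of length at most $D$. Each such $i$ contributes at least $cs^D$ to
the cost.

\begin{theorem}[Auxiliary bound on unavoidable pairs]\label{thm:unavoidable}
There is $\gamma=\gamma(r)>0$ with the following property. For
$\nu\in\{0,1,2\}$ and $M\ge2$, there are an integer $D\ge2$ and $Q\in(0,1]$ with
\[
 D\le C\log M,\qquad Q\ge\frac c{\log M},\qquad
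 s^D\ge c\,(M\log^2M)^{-\nu\kappa},
\]
such that for every field in $\cC_\nu$ and every partition of $[0,Q]$ into at
most $M$ intervals $I_t$, there are numbers $x_t\in[0,|I_t|]$ satisfying
\[
 \bP(W_D(I_t))\ge x_t^2,\qquad \sum_tx_t\ge\gamma Q.
\]
For $\nu=0$, one can take $D=2$ and $Q=1$.
\end{theorem}

\begin{theorem}[Auxiliary shielding theorem]\label{thm:shield}
There are $\eps=\eps(r)\in(0,1)$ and an admissible field such that, with
$p_a=\eps r^aa^{-3}$:
\begin{enumerate}
\item[(i)] the fractional parts of the $V_i$ are independent and uniform,
$V_i\le0$, and $\bP(V_0\le-n)\le2^{1-n}$ for integers $n\ge0$;
\item[(ii)] if $i<j$ and $|V_i-V_j|\le\frac14p_{\lceil(j-i)/2\rceil}$, then
$V_k<V_i-1$ for some $k\in(i,j]$.
\end{enumerate}
\end{theorem}

These are proved in Appendices~\ref{app:unavoidable} and~\ref{app:shield}.

\begin{proof}[Proof of Theorem~\ref{thm:second}]
(a) Apply Theorem~\ref{thm:unavoidable} with $M=T$ to the partition of $[0,Q]$
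induced by the thresholds. The events $W_D(I_t)$ are disjoint, and $D\le N/2$
for $N\ge N_0$. By Cauchy--Schwarz,
\[
 \bE\TC(\tau)\ge cNs^D\sum_tx_t^2\ge cNs^D(\gamma Q)^2/T,
\]
which gives \eqref{eq:round-lower}.

(b) Every schedule costs at most $CN$, so we may assume that $T$ is large.

\emph{The case $\nu=0$.} Take independent scores and $T$ intervals of equal
probability. Two sites share a round with probability $1/T$, and
Lemma~\ref{lem:cost} gives the bound $CN/T$.

\emph{The case $\nu=1$.} Put $q=(1+\kappa)(\log T)/(T-1)$. Take independent
copies $U^{(1)},\dots,U^{(T-1)}$ of the chain in
Theorem~\ref{thm:separation}(b). Let $\tau_i$ be the least $t$ with
$U_i^{(t)}\le q$, or $T$ if there is none. Fix a Borel injection
$\iota:[0,1]^{T-1}\to(0,1)$ and set
\[
 V_i=\tau_i+\iota\bigl(U_i^{(1)},\dots,U_i^{(T-1)}\bigr).
\]
This is an injective recoding of the product chain. It is therefore Markov with
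a continuous marginal, and $\tau$ is a threshold schedule for it. Decompose each
factor of $L^2$ into constants and centered functions. This shows that
$P^{\otimes(T-1)}$ has norm at most $r$ on centered functions, which is the
tensorization property of \citet{witsenhausen1975}. Hence $V\in\cC_1$. Apply
\eqref{eq:pairs} to each of the first $T-1$ rounds, and bound the cost of the
last round by $C$ times its size:
\[
 \bE\TC(\tau)\le CN\bigl(Tq^{2+\kappa}(\log T)^{4+4\kappa}+(1-q)^{T-1}\bigr)
 \le CNT^{-(1+\kappa)}(\log T)^{6+5\kappa}.
\]

\emph{The case $\nu=2$.} Take the field of Theorem~\ref{thm:shield}, and put
$n=\lceil(1+2\kappa)\log_2T\rceil$. The first round reveals the scores in
$(-\infty,-n]$, at expected cost at most $CN2^{-n}$. Divide $(-n,0]$ into $T-1$
intervals of length $w=n/(T-1)<1$.

An exposed pair $i<j$ in one of these rounds has $|V_i-V_j|\le w$. By (i), this
has probability at most $2w$. By (ii), the pair can be exposed only if
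$p_{\lceil(j-i)/2\rceil}<4w$, since otherwise a site of $(i,j]$ belongs to an
earlier round than $i$. Let $a_0$ be the least $a$ with $p_a<4w$. Then
$a_0\le C\log T$, and so $r^{a_0}\le Cw\log^3T$. The expected cost of these
rounds is at most
\[
 CNw\sum_{h\ge2a_0-1}s^h\le CNw\,(w\log^3T)^{2\kappa}
 \le CNT^{-(1+2\kappa)}(\log T)^{1+8\kappa}.\qedhere
\]
\end{proof}

Call a schedule \emph{score-ordered} if $V_i<V_j$ implies $\tau_i\le\tau_j$. Its
cut points may depend on the whole realized field. Repeated lowest-$K$
selection, with arbitrary budgets, is a special case.

\begin{corollary}[Freely chosen cut points]\label{cor:free}
Let the field belong to $\cC_\nu$, and let $T\ge2$ and $N\ge\max(N_0,T)$. With
probability at least $1-CT^2(\log T)^3/N$, every score-ordered schedule with at
most $T$ rounds costs at least the right side of \eqref{eq:round-lower}.

Consequently, the critical round exponent for score-ordered schedules over
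$\cC_\nu$ is
\[
 \beta_\nu=\min\Bigl\{\frac12,\ \frac1{1+\nu\kappa}\Bigr\}.
\]
That is, with $\lceil N^\beta\rceil$ rounds the cost must diverge in probability
if $0<\beta<\beta_\nu$, and can be made to vanish in probability if
$\beta>\beta_\nu$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:unavoidable} to $M=\lceil8T/\gamma\rceil$ equal intervals.
Since $x_t\le Q/M$, at least $\gamma M/2\ge4T$ of them have
$x_t\ge\gamma Q/(2M)$. For each of these, Lemma~\ref{lem:count} shows that
$W_D(I_t)$ occurs at $cNQ^2/M^2$ or more sites, except with probability at most
$\delta=CDM^2/(NQ^2)$. By Markov's inequality, at least $2T$ intervals have this
many occurrences with probability at least $1-2\delta$. A score-ordered schedule
splits at most $T-1$ intervals between rounds. Its cost is therefore at least
$cs^DTNQ^2/M^2$. This proves the first claim and the case $\beta<\beta_\nu$.

If $\beta>1/(1+\nu\kappa)$, use Theorem~\ref{thm:second}(b). If $\beta>1/2$,
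take independent scores and $\lceil\sqrt N\rceil$ intervals of equal
probability. Put $d=\lceil2\log N/\log(1/s)\rceil$. Add one cut for each pair
within distance $d$ that shares an interval. The expected number of added cuts
is at most $d\sqrt N$, and the resulting cost is at most $CNs^d\le C/N$.
\end{proof}

\begin{remark}[Binary tokens]
All results remain true for the stationary symmetric $\pm1$ Markov chain with
correlations $\rhoX^{|i-j|}$, because Lemma~\ref{lem:cost} does. Given the
context, an exposed pair has law proportional to
$(1+ux)(1+\rhoX^{j-i}xy)(1+vy)$ with $|u|,|v|\le|\rhoX|$. Its four probabilities
are bounded below, and its covariance has order $|\rhoX|^{j-i}$ in absolute
value. Its mutual information thus has order $s^{j-i}$.
\end{remark}

\section{Discussion}

A schedule with no exposed pair of length at most $D$ is, after reversing the
order of the rounds, a $D$-vertex-ranking of the path \citep{karpas2015}. Our
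second theorem concerns approximate rankings produced by weakly dependent
stationary processes. A related theme appears in \citet{holroyd2016}, who
construct finitely dependent colorings of $\mathbb Z$ and show that these cannot
be hidden Markov. In our setting the Markov property changes a polynomial
exponent.

The field in Theorem~\ref{thm:separation}(a) is a multiscale version of
hard-core thinning \citep{matern1960}. The field in Theorem~\ref{thm:shield}
borrows the use of midpoints from bisection schedules
\citep{bansal2026,wen2026}. The additional idea is to disguise each forced early
score as one that could have arisen by chance. This is what preserves the
prescribed maximal-correlation rate.

\paragraph{Limitations.}
The examples are designed, and we do not claim that trained confidence scores
resemble them. As in Li's model, the scores are external to the token
correlations and are never updated. The cost is conditional on the scores, so
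the lower bounds do not concern the output law averaged over random orders. For
$\nu=1,2$ the $T$-round bounds differ by powers of $\log T$. The $T$-round
Markov example depends on $T$, and we do not know whether one chain can serve
all $T$.

\section{Conclusion}

Under the dependence constraint satisfied by Li's field, the square-root budget
can be raised to order $N^{(1+\kappa)/(2+\kappa)}$ and no further. For complete
threshold schedules, the optimal round exponents are $1$, $1/(1+\kappa)$ and
$1/(1+2\kappa)$ for reversible Markov, Markov and general scores. The ratio of
the two correlation lengths, absent from the square-root law, determines how
much can be gained.

\appendix

\section{Proofs for one-step selection}\label{app:first}

In all constructions, $\eps>0$ is small in terms of $r$. The constants in the
mixing estimates do not depend on $\eps$. To bound $\varrho(h)$, it suffices to
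bound $|\bE FG|$ for bounded Borel functions $F$ of $(V_i)_{i\le0}$ and $G$ of
$(V_i)_{i\ge h}$ with mean zero and variance one.

\subsection{A thinned field}

\begin{proof}[Proof of Theorem~\ref{thm:separation}(a)]
Let the $\xi_i$ be uniform on $[0,1)$ and the $\sigma_i$ be fair bits, all
independent. Say that $i$ \emph{blocks} $j>i$ if
$\max(\xi_i,\xi_j)\le\eps r^{j-i}$, and set
\[
 V_j=\xi_j+\max\bigl(\sigma_j,\mathbf 1\{j\text{ is blocked}\}\bigr).
\]
The event $O_j=\{\xi_{j-a}>\eps r^a\text{ for all }a\ge1\}$ has probability at
least $1/2$. On it, no site left of $j$ blocks a site in $[j,\infty)$. Hence
$\bP(V_0\le v)\ge v/4$ for $v\in[0,1]$. If $U_0,U_h<\eps r^h/4$, then
$V_0,V_h<\eps r^h$. But then $0$ blocks $h$, which forces $V_h\ge1$. The field is
therefore $(4/\eps)$-separated at every level.

It remains to check admissibility. For $-\infty\le n\le h$, let $G_n$ be the value
of $G$ when only sites $i\ge n$ may block, so that $G_{-\infty}=G$. On $O_h$ we
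have $G=G_h$, and $O_h$ is independent of $G_h$. Thus $\bE G_h^2\le2$. Put
\[
 J=\{j\ge h:\xi_j\le\eps r^{j-h+1}\},\qquad Z=2^{|J|}.
\]
Given $\xi$, each $G_n$ is obtained from $G_h$ by setting a fixed subset of the
bits $(\sigma_j)_{j\in J}$ to one. Consequently
\begin{equation}\label{eq:bits}
 \bE[G_n^2\mid\xi]\le Z\,\bE[G_h^2\mid\xi_{\ge h}].
\end{equation}
The variable $G_1$ is independent of $F$. The difference $G-G_1$ vanishes outside
$A\cap B$, where
\[
 A=\{\xi_i\le\eps r^{h-i}\text{ for some }i\le0\},\qquad
 B=\{\xi_j\le\eps r^{j}\text{ for some }j\ge h\}.
\]
By \eqref{eq:bits}, $\bE[(G-G_1)^2/Z;A]\le8\,\bP(A)\le C\eps r^h$. Since $F$ is
independent of $\xi_{\ge h}$,
\[
 \bE[F^2Z;B]=\bE[Z;B]\le\sum_{j\ge h}2\eps r^j\prod_{a\ge1}(1+\eps r^a)
 \le C\eps r^h .
\]
Cauchy--Schwarz gives $|\bE FG|=|\bE F(G-G_1)|\le C\eps r^h$. Choose $\eps$ so
that $C\eps\le1$.
\end{proof}

\subsection{A nonreversible Markov chain}

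\begin{proof}[Proof of Theorem~\ref{thm:separation}(b)]
We build a chain $(\eta_i)$ with a rest state $*$ and states $(n,j)$, where
$n\ge1$ and $|j|\le n$. Put
\[
 y_{n,0}=\eps n^{-2},\qquad y_{n,k+1}=r\,y_{n,k}(1-y_{n,k}),\qquad
 x_{(n,j)}=y_{n,n-|j|}.
\]
Sums over $z$ below omit the rest state. For small $\eps$ we have
$\sum_zx_z\le r/2$. Give $z\ne*$ the mass $\pi_z=x_z^2$, and give $*$ the
remaining mass, which is at least $3/4$.

Define the law of $(\eta_0,\eta_1)$ as follows. Each \emph{edge}
$(z,z')=((n,j),(n,j+1))$ receives mass $\min(\pi_z,\pi_{z'})$. The pairs $(z,*)$,
$(*,z)$ and $(*,*)$ receive the masses that make both marginals equal to $\pi$.
These are nonnegative because $\pi_*\ge3/4$. Let $(\eta_i)$ be the stationary
Markov chain with this two-step law.

We show that its one-step maximal correlation is at most $r$. Take
$\varphi,\psi\in L^2(\pi)$, shifted so that $\varphi(*)=\psi(*)=0$. Put
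$u_z=x_z\varphi(z)$ and $v_z=x_z\psi(z)$. Then
\[
 \Cov(\varphi(\eta_0),\psi(\eta_1))
 =\sum_{\text{edges }(z,z')}r\bigl(1-\max(x_z,x_{z'})\bigr)u_zv_{z'}
 -\langle x,u\rangle\langle x,v\rangle .
\]
Also $\langle x,u\rangle^2\le\frac r2\sum_zx_zu_z^2$, and likewise for $v$. Each
state begins at most one edge and ends at most one edge. Cauchy--Schwarz
therefore bounds the squared covariance by
\[
 r^2\sum_z(1-x_z/2)u_z^2\ \sum_z(1-x_z/2)v_z^2
 \le r^2\Var\varphi\,\Var\psi,
\]
where the last step uses $\Var\varphi=\sum_zu_z^2-\langle x,u\rangle^2$.

Let $A_n=\{(n',0):n'\ge n\}$. Since $\prod_k(1-y_{n,k})\ge1/2$, we have
$\pi(A_n)\asymp r^{2n}n^{-4}$. A visit to $(n',0)$ is almost surely preceded by
$(n',-n'),\dots,(n',-1)$ and followed by $(n',1),\dots,(n',n')$. Hence two visits
to $A_n$ are more than $2n$ steps apart.

Label the states injectively by integers, giving $(n,0)$ the label $-n$ and all
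other states nonnegative labels. Let $V_i$ be the label of $\eta_i$ plus an
independent uniform variable on $[0,1)$. Then $V\in\cC_1$. For $q\le\pi(A_1)$,
take the largest $n$ with $\pi(A_n)\ge q$. Almost surely $U_i\le q$ implies
$\eta_i\in A_n$, and maximality gives $r^{2n}\le Cq\log^4(2/q)$. This is the
required separation. For $q>\pi(A_1)$ the claim is vacuous once $C$ is large.
\end{proof}

\subsection{Deduction of the first main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
(a) Put $q=K/(2N)$, and let $h$ be the least integer with $r^h\le q/2$. Then
$h\le C\log N\le N/2$, $s^h\ge cq^\kappa$, and
\[
 \bP(U_0\le q,\,U_h\le q)\ge q^2-r^hq\ge q^2/2 .
\]
Apply Lemma~\ref{lem:count} twice. Except with probability $CN(\log N)/K^2$, we
have $|L_N(q)|\le K$, and at least $Nq^2/8$ sites $i$ satisfy $i,i+h\in L_N(q)$.
On this event $L_N(q)\subset S_{N,K}$, and each such $i$ begins a gap of length
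at most $h$. Lemma~\ref{lem:cost} gives
$\TC(S_{N,K})\ge cNq^2s^h\ge cNq^{2+\kappa}$. For a reversible chain use $h=2$
instead, since
\[
 \bP(U_0\le q,\,U_2\le q)=\bE\bigl[\bP(U_0\le q\mid V_1)^2\bigr]\ge q^2 .
\]

(b) Take the fields of Theorem~\ref{thm:separation}, and put $q=\min(1,2K/N)$.
By Lemma~\ref{lem:count}, $S_{N,K}\subset L_N(q)$ except with probability $C/K$.
Total correlation is monotone under inclusion, and Lemma~\ref{lem:cost} and
\eqref{eq:pairs} give $\bE\TC(L_N(q))\le CN\omega^{1+\kappa}q^{2+\kappa}$. Apply
Markov's inequality.
\end{proof}

Theorem~\ref{thm:first-readable} follows because
$N(K/N)^{2+\kappa}=(K/N^{\alpha_*})^{2+\kappa}$ and $\alpha_*>1/2$. For its second
part, first use monotonicity to replace $K_N$ by $\max(K_N,\lceil\sqrt N\rceil)$.
For its third part, note that with $h=2$ the failure probability in (a) is at
most $CN/K^2$.

\section{Proof of the bound on unavoidable pairs}\label{app:unavoidable}

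\begin{proof}[Proof of Theorem~\ref{thm:unavoidable}]
Fix an integer $a=a(r)\ge1$ so large that
\[
 \frac{2r^{a+1}}{1-r}\le\gamma:=\frac1{8(2a+1)} .
\]

For $\nu=0$, take $D=2$, $Q=1$ and $x_t=\bP(U_0\in I_t,\,U_0\le U_1)$. Given
$V_1$, the variables $U_0$ and $U_2$ are independent and identically
distributed. Jensen's inequality gives $\bP(W_2(I_t))\ge x_t^2$, and
reversibility gives $\sum_tx_t\ge1/2$.

Now let $\nu\in\{1,2\}$. Let $D$ be the least integer with $D\ge2a+2$ and
$MD^2r^{D/\nu-2a}\le\gamma^2$. Put
\[
 Q=\frac{\gamma}{2D},\qquad \delta=r^{D/\nu-2a}.
\]
Minimality gives $D\le C\log M$ and $r^{D/\nu}\ge c/(MD^2)$, and hence the stated
bounds on $D$, $Q$ and $s^D$. Define
\[
 E_k=\{U_k\le Q\},\qquad
 R_i^t=\{U_i\in I_t,\text{ and }U_i\le U_k\text{ for }|k-i|\le a\},
\]
\[
 \mu_t=\bP(R_0^t),\qquad
 \lambda_t=\sum_{a<|k|<D}\bP(R_0^t\cap E_k).
\]

\emph{Low local minima are common and mostly isolated.} The events $R_0^t$ are
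disjoint subsets of $E_0$. By admissibility,
\begin{equation}\label{eq:far}
 \sum_t\lambda_t\le\sum_{a<|k|<D}\bP(E_0\cap E_k)
 \le2DQ^2+\frac{2Qr^{a+1}}{1-r}\le2\gamma Q .
\end{equation}
Suppose that $E_0$ occurs and no $E_k$ with $a<|k|\le2a$ occurs. Then any
minimizer $i$ of $U$ on $[-a,a]$ satisfies $R_i^t$ for some $t$. By
\eqref{eq:far} and stationarity, $(2a+1)\sum_t\mu_t\ge Q-2\gamma Q\ge3Q/4$.
Therefore
\begin{equation}\label{eq:minima}
 \sum_t\mu_t\ge6\gamma Q .
\end{equation}

\emph{A three-point bound.} We claim that for $a<k<D-a$,
\begin{equation}\label{eq:three}
 \bP(R_0^t\cap E_k\cap R_D^t)
 \le\mu_t\bigl(\bP(R_0^t\cap E_k)+\bP(E_k\cap R_D^t)+\delta\bigr).
\end{equation}
Let $\nu=2$ and $k\le D/2$. The events $R_0^t\cap E_k$ and $R_D^t$ have
probability at most $\mu_t$ and are separated by a distance of at least $D/2-a$.
Their covariance is thus at most $\delta\mu_t$. For $k>D/2$, group $E_k$ with
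$R_D^t$ instead.

Let $\nu=1$, and put $\varphi=\bP(R_0^t\mid V_k)$ and $\psi=\bP(R_D^t\mid V_k)$.
By the Markov property, the left side of \eqref{eq:three} equals
$\bE[\varphi\psi;E_k]$. We have
\[
 \varphi\psi\le\mu_t\varphi+\mu_t\psi+(\varphi-\mu_t)(\psi-\mu_t).
\]
Admissibility gives $\|\varphi-\mu_t\|_2\le r^{k-a}\sqrt{\mu_t}$ and
$\|\psi-\mu_t\|_2\le r^{D-a-k}\sqrt{\mu_t}$. The product of these bounds is
$\delta\mu_t$, which proves \eqref{eq:three}.

\emph{Conclusion.} The event $W_D(I_t)$ occurs if $R_0^t\cap R_D^t$ occurs and no
$E_k$ with $a<k<D-a$ occurs. Also
$\bP(R_0^t\cap R_D^t)\ge\mu_t^2-\delta\mu_t$. A union bound using
\eqref{eq:three} gives
\[
 \bP(W_D(I_t))\ge\mu_t(\mu_t-\lambda_t-D\delta).
\]
Take $x_t=(\mu_t-\lambda_t-D\delta)_+$, so that $x_t\le\mu_t\le|I_t|$ and
$\bP(W_D(I_t))\ge x_t^2$. Since $MD\delta\le\gamma^2/D=2\gamma Q$,
\eqref{eq:far} and \eqref{eq:minima} give $\sum_tx_t\ge2\gamma Q$.
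\end{proof}

\section{Proof of the shielding theorem}\label{app:shield}

We first construct the field and verify (i) and (ii). We then estimate the
effect of outside variables on the future and on the past, and combine the
estimates to show that $\varrho(h)\le C\sqrt\eps\,r^h$.

\subsection{Matches, arrows and levels}

Let the \emph{labels} $\xi_i$ be uniform on $[0,1)$, and let
$\bP(g_i=n)=2^{-n-1}$ for $n\ge0$, with all variables independent. Write
$\zeta_i=(\xi_i,g_i)$. For $i<j$, put $a(i,j)=\lceil(j-i)/2\rceil$. Call $(i,j)$
a \emph{match} if the distance between $\xi_i$ and $\xi_j$ modulo one is at most
$p_{a(i,j)}/4$. This has probability $p_{a(i,j)}/2$.

If $i$ has a match on its right, let $j$ be the nearest one. Draw an
\emph{arrow} with \emph{tail} $i$ and \emph{head} $k=i+a(i,j)$, and call $j$ its
\emph{anchor}. Thus $i<k\le j$ and $j-k\le k-i$. Each site is the tail of at most
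one arrow. Define the \emph{levels} and the scores by
\[
 b_k=\max\{g_i+2\ell:\text{ a path of $\ell\ge0$ arrows leads from $i$ to $k$}\},
 \qquad V_k=-(b_k+\xi_k).
\]

For a finite set $\Gamma$ of possible arrows $i\to k$, put
$p(\Gamma)=\prod p_{k-i}$. We will use two bounds:
\begin{align}
 \bP(\Gamma\text{ present}\mid\zeta_{\ge n})&\le p(\Gamma)
 &&\text{if all tails of $\Gamma$ are less than $n$;}\label{eq:right}\\
 \bP(\Gamma\text{ present}\mid\zeta_{\le n})&\le p(\Gamma)
 &&\text{if $\Gamma$ is a path with only its first vertex $\le n$.}\label{eq:left}
\end{align}
To prove them, we may assume that the tails are distinct. Each arrow has two
possible anchors, so fix one of the $2^{|\Gamma|}$ choices. Integrating the tail
labels from left to right shows that the required matches have probability
$2^{-|\Gamma|}p(\Gamma)$ given all other labels. This gives \eqref{eq:right}. In
\eqref{eq:left}, the matches involve only one label with index at most $n$.
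Conditioning on that label has no effect, because matches are invariant under a
common rotation of the labels.

Let $u(d)$ be the sum of $10^{|\Gamma|}p(\Gamma)$ over all possible paths from
$0$ to $d\ge1$. Then
\begin{equation}\label{eq:paths}
 \sum_{d\ge1}r^{-d}u(d)=\sum_{\ell\ge1}\Bigl(10\eps\sum_{a\ge1}a^{-3}\Bigr)^\ell
 \le C\eps\le1 .
\end{equation}
Since $\bP(g_i+2\ell\ge n)\le4^\ell2^{-n}$, a union bound using \eqref{eq:right}
gives
\begin{equation}\label{eq:tail}
 \bP(b_k\ge n\mid\xi_{\ge k},g_{>k})\le2^{-n}\Bigl(1+\sum_du(d)\Bigr)\le2^{1-n}.
\end{equation}
The levels are therefore finite, the field is stationary with a continuous
marginal, and (i) holds. Under the hypothesis of (ii), the pair $(i,j)$ is a
match. So there is an arrow $i\to k$ with $k\in(i,j]$. Then $b_k\ge b_i+2$, and
$V_k<V_i-1$ as required.

Fix $h\ge1$. Let $F$ and $G$ be bounded Borel functions of $(\xi_k,b_k)_{k\le0}$
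and $(\xi_k,b_k)_{k\ge h}$, respectively, each with mean zero and variance one.

\subsection{Estimates for the future}

For $-\infty\le n\le h$, let $G_n$ be the value of $G$ when the levels are
computed using only arrows with tails at least $n$. Then $G_n$ is a function of
$\zeta_{\ge n}$, and $G_{-\infty}=G$. Given $\zeta_{\ge h}$, the probability that
some arrow enters $[h,\infty)$ from the left is at most $\sum_aap_a\le1/2$. If
none does, then $G=G_h$. Hence $\bE G_h^2\le2$.

\begin{lemma}[Arrows weighted by a future function]\label{lem:future}
If all tails of $\Gamma$ are less than $h$, then for $-\infty\le n\le h$,
\[
 \bE[G_n^2;\ \Gamma\text{ present}]\le C\,10^{|\Gamma|}p(\Gamma).
\]
\end{lemma}

\begin{proof}
An \emph{entrance path} at $k\ge h$ is a nonempty path that ends at $k$ and has
all other vertices below $h$. Let $w_k=1+\sum4^{\ell}$, where the sum is over the
present entrance paths at $k$ and $\ell$ is their number of arrows. Put
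$w=\prod_{k\ge h}w_k$. Present entrance paths at different sites are
vertex-disjoint, because out-degrees are at most one. Thus
\[
 w=\sum_\Lambda4^{|\Lambda|}\,\mathbf 1\{\Lambda\text{ present}\},
\]
where $\Lambda$ ranges over finite vertex-disjoint unions of possible entrance
paths.

Such a $\Lambda$ is determined by $\Lambda\cap\Gamma$ and
$\Lambda\setminus\Gamma$. The latter consists of at most one path ending at each
tail of $\Gamma$ and at most one entrance path at each $k\ge h$. By
\eqref{eq:right} and \eqref{eq:paths},
\begin{align}
 \bE[w;\ \Gamma\text{ present}\mid\xi_{\ge h}]
 &\le p(\Gamma)\sum_\Lambda4^{|\Lambda|}p(\Lambda\setminus\Gamma)\notag\\
 &\le p(\Gamma)\,5^{|\Gamma|}\Bigl(1+\sum_du(d)\Bigr)^{|\Gamma|}
 \prod_{k\ge h}\Bigl(1+\sum_{d>k-h}u(d)\Bigr)\notag\\
 &\le C\,10^{|\Gamma|}p(\Gamma).\label{eq:w}
\end{align}
Taking $\Gamma=\emptyset$ shows that $w$ is almost surely finite.

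Now condition on $\xi$. The variable $G_n$ is obtained from $G_h$ by replacing
each $g_k$, $k\ge h$, by a variable $\tilde g_k$. Here $\tilde g_k$ is the maximum
of $g_k$ and the values $g_i+2\ell$ over present entrance paths at $k$ that start
at some $i\ge n$. By disjointness, the $\tilde g_k$ are conditionally
independent. A union bound gives
$\bP(\tilde g_k=v\mid\xi)\le w_k\,\bP(g_k=v)$ for every $v$. Hence
$\bE[G_n^2\mid\xi]\le w\,\bE[G_h^2\mid\xi_{\ge h}]$. Combine this with
\eqref{eq:w} and $\bE G_h^2\le2$.
\end{proof}

For $0\le j<h$, let $B_j$ be the event that a path leads from $(-\infty,j]$ to
$[h,\infty)$. Such a path can be \emph{trimmed} so that its interior vertices lie
in $(j,h)$. By \eqref{eq:paths},
\begin{equation}\label{eq:trimmed}
 \sum_{\Gamma\text{ trimmed}}10^{|\Gamma|}p(\Gamma)
 \le\sum_{i\le j}\sum_{k\ge h}u(k-i)\le C\eps r^{h-j}.
\end{equation}
For $j\ge h$, let $B_j$ be the whole space. Put $\theta_j=r^{(h-j)_+}$. From
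\eqref{eq:left}, \eqref{eq:trimmed} and Lemma~\ref{lem:future}, for all $j\ge0$,
\begin{equation}\label{eq:B}
 \bP(B_j\mid\zeta_{\le j})\le C\theta_j,\qquad \bE[G_n^2;B_j]\le C\theta_j .
\end{equation}

\subsection{Estimates for the past}

For $j\ge0$, let $F_j$ be the value of $F$ when the levels are computed using
only arrows with anchors at most $j$. This is a function of $\zeta_{\le j}$. For
$j\ge1$, let $A_j$ be the event that some arrow has head at most $0$ and anchor
$j$. Its tail must lie in $\mathcal I_j=\{i<0:i+a(i,j)\le0\}$. Every
$i\in\mathcal I_j$ has $a(i,j)\ge j$, so
\begin{equation}\label{eq:Pj}
 \sum_{i\in\mathcal I_j}\frac{p_{a(i,j)}}2\le\sum_{a\ge j}p_a
 \le P_j:=\frac{\eps r^j}{(1-r)j^3}.
\end{equation}
Thus $\bP(A_j\mid\zeta_{<j})\le P_j$. We may assume that $\sum_{j\ge1}P_j\le1/2$.
Given $\zeta_{\le j}$, we then have $F=F_j$ with probability at least $1/2$, and
so $\bE F_j^2\le2$. By Borel--Cantelli, $F_j=F$ for all large $j$ almost surely.

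Put $\Delta_0=F_0$ and $\Delta_j=F_j-F_{j-1}$ for $j\ge1$. Then
$\bE\Delta_j^2\le8$, and for $j\ge1$ the variable $\Delta_j$ vanishes outside
$A_j$. This alone gives $\bE|\Delta_j|\le C\sqrt{P_j}$, which is too weak. The
next lemma nearly squares that bound, using the fact that a raised level could
also have been produced by $g$.

\begin{lemma}[Raised levels are disguised]\label{lem:disguise}
Let $j\ge1$. Let $H$ be a bounded function of $\zeta_{\ge1}$ that vanishes outside
an event $B$ with $\bP(B\mid\zeta_{\le j})\le\beta$. Then
\[
 \bE|\Delta_jH|\le C\sqrt{\eps\beta}\;r^jj^{-2}\,\|H\|_2 .
\]
\end{lemma}

\begin{proof}
For $i\in\mathcal I_j$, let $O_i$ be the event that exactly one arrow has head at
most $0$ and anchor $j$, and that its tail is $i$. Let $\hat b_i\le b_i$ be the
level of $i$ computed using arrows with anchors at most $j-1$. Define a function
of $\zeta_{\le j}$ by
\[
 Z=\begin{cases}
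 \min(1,P_j2^{\hat b_i})&\text{on }O_i,\\
 1&\text{on the rest of }A_j,\\
 0&\text{outside }A_j.
 \end{cases}
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
 (\bE|\Delta_jH|)^2\le\beta\ \bE[\Delta_j^2/Z;A_j]\ \bE[H^2Z].
\end{equation}

Given $\zeta_{\ge1}$, the probability that two sites of $\mathcal I_j$ both match
$j$ is at most $P_j^2$. The match $(i,j)$ is determined by $\xi_{\ge i}$. Hence
\eqref{eq:tail} and \eqref{eq:Pj} give
\begin{equation}\label{eq:Z}
 \bE[Z\mid\zeta_{\ge1}]\le P_j^2+P_j\sum_{n\ge0}2^{1-n}\min(1,P_j2^n)
 \le CP_j^2\log(1/P_j)\le C\eps r^{2j}j^{-4}.
\end{equation}

For the other factor in \eqref{eq:CS}, we have
\begin{equation}\label{eq:inverse}
 \bE[\Delta_j^2/Z;A_j]\le\bE\Delta_j^2
 +\frac1{P_j}\sum_{i\in\mathcal I_j}\bE\bigl[2^{-\hat b_i}\Delta_j^2;O_i\bigr].
\end{equation}
Fix $i$, put $k=i+a(i,j)$, and write $F_{j-1}=\Phi(\xi_{<j},g)$. On $O_i$ we have
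$F_j=\Phi(\xi_{<j},g')$, where $g'$ is $g$ with $g_k$ replaced by
$\max(g_k,\hat b_i+2)$. The level $\hat b_i$ depends on neither $g_k$ nor
$\xi_j$. Given all variables except $g_k$, the law of $g_k'$ is at most
$2^{\hat b_i+3}$ times the law of $g_k$. Bound the indicator of $O_i$ by that of
the match $(i,j)$, and integrate first over $\xi_j$ and then over $g_k$. This
gives
\begin{align*}
 \bE\bigl[2^{-\hat b_i}\Delta_j^2;O_i\bigr]
 &\le p_{a(i,j)}\,\bE\Bigl[2^{-\hat b_i}
 \bigl(\Phi(\xi_{<j},g')^2+\Phi(\xi_{<j},g)^2\bigr)\Bigr]\\
 &\le9\,p_{a(i,j)}\,\bE F_{j-1}^2 .
\end{align*}
By \eqref{eq:Pj}, the right side of \eqref{eq:inverse} is at most an absolute
constant. Insert this and \eqref{eq:Z} into \eqref{eq:CS}.
\end{proof}

\subsection{The maximal-correlation bound}

\begin{proof}[End of the proof of Theorem~\ref{thm:shield}]
Put $H=G-G_1$. Put $H_j=G_1-G_{j+1}$ for $0\le j<h$, and $H_j=G_1$ for $j\ge h$.
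Note that $H_0=0$. For $j<h$, the variables $\Delta_j$ and $G_{j+1}$ are
independent. Bounded convergence therefore gives
\begin{equation}\label{eq:split}
 |\Cov(F,G)|\le\sum_{j\ge0}|\Cov(\Delta_j,H)|+\sum_{j\ge1}|\Cov(\Delta_j,H_j)| .
\end{equation}
We use repeatedly that $\theta_jr^j\le r^h$.

\emph{The first sum.} Let $A_0$ be the whole space and $P_0=1$. The variable $H$
vanishes outside $B_0$, and $B_0\subset B_j$. On $A_j\cap B_0$ with $j\ge1$, a
trimmed path from $(-\infty,0]$ to $[h,\infty)$ is present, together with an
arrow $i\to i+a(i,j)$ for some $i\in\mathcal I_j$. This arrow is not on the path,
because every head on the path is positive. Apply Lemma~\ref{lem:future} to
their union, and sum using \eqref{eq:trimmed} and \eqref{eq:Pj}. For $j=0$ use
the path alone. In both cases,
\[
 \bE[H^2;A_j]\le C\eps P_jr^h .
\]
Together with \eqref{eq:B}, this gives
\begin{align*}
 \bE|\Delta_jH|&\le\bE[\Delta_j^2;B_j]^{1/2}\,\bE[H^2;A_j]^{1/2}
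 \le C(\eps\theta_jP_jr^h)^{1/2},\\
 \bE|\Delta_j|\ \bE|H|&\le C\sqrt{P_j}\ \|H\|_2\,\bP(B_0)^{1/2}
 \le C\sqrt{\eps P_j}\;r^h .
\end{align*}
Hence $|\Cov(\Delta_j,H)|\le C\sqrt\eps\,r^h(1+j)^{-3/2}$.

\emph{The second sum.} The variable $H_j$ is a function of $\zeta_{\ge1}$ that
vanishes outside $B_j$. By \eqref{eq:B}, $\|H_j\|_2\le C\sqrt{\theta_j}$ and
$\bE|H_j|\le C\theta_j$. Apply Lemma~\ref{lem:disguise} to $H_j$ with
$\beta=C\theta_j$, and to the constant $1$ with $\beta=1$. We obtain
\[
 |\Cov(\Delta_j,H_j)|\le\bE|\Delta_jH_j|+\bE|\Delta_j|\,\bE|H_j|
 \le C\sqrt\eps\,\theta_jr^jj^{-2}\le C\sqrt\eps\,r^hj^{-2}.
\]

Summing in \eqref{eq:split} gives $\varrho(h)\le C\sqrt\eps\,r^h$, with $C$
independent of $h$ and $\eps$. For small $\eps$ the field is admissible.
\end{proof}

\end{document}
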